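\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{{\bf E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\proofr}{\noindent{\bf Proof. }}
\newcommand{\fin}{\ $\blacktriangle$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A circle of interacting servers; sharp bounds on the size of a partial overload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $k$ servers on a circle and $k$ independent identical flows. Every message joins the less loaded of two neighboring servers, and the input satisfies an exponential moment condition. Vvedenskaya and Pechersky found that the most probable cause of a long delay can be the overheating of an intermediate number $l$ of flows, and they suggested that $l=o(k)$. We prove that for Poisson flows a number $l<k$ is possible if and only if $k\geq 3l^2+l-1$. Constant message lengths attain this bound. For a fixed length distribution, the numbers $l$ that occur on some circle form a finite or cofinite set containing 1, and we construct a distribution for every such set. For general flows that are independent from one time slot to another, the sharp condition is $k\geq 2l+1$, and the admissible types of overload can appear in any order as the rate grows.
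\end{abstract}

\section{Introduction}

This work determines how large a part of a circle of servers can be overloaded in a large fluctuation while the rest of the circle is not.

When messages are routed to the least loaded of several servers, a long delay requires the overload of a whole group of servers. One then wants to know which group is the most probable. Large deviations in small networks with dynamic routing were studied in \cite{AH,FM}. A large deviation principle for shortest queue routing with many servers and exponential service times is proved in \cite{PV}.

Our starting point is the work of Vvedenskaya and Pechersky \cite{VP}. There $k$ servers form a circle, and each of $k$ Poisson flows is shared by two neighbors. The authors derive a formula for the exponent of the delay probability. It shows that at low input rates a long delay is caused by one overheated flow, and at high rates by all flows together. In between there may be intermediate stages, in which $l$ neighboring flows are overheated. There are no such stages for exponential message lengths. For constant lengths and $k\leq 35$, their computations give $l=2$ from $k=13$ on, while $l=3$ is absent up to $k=28$ and present at $k=30$. They suggest that the last intermediate stage has $l=o(k)$. The dependence of the overloaded group on the rate was later studied for another geometry in \cite{V}, and the size of a congested cluster under multipath routing was considered in \cite{LM}. We know of no earlier bound on $l$, apart from the bound $l\leq k-2$ of \cite{VP}.

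In this paper we find exactly which stages are possible, under the exponential moment condition of \cite{VP}. For Poisson flows a stage with $l<k$ overheated flows needs at least
\[
3l^2+l-1=3,\ 13,\ 29,\ 51,\ 79,\dots
\]
servers, whatever the length distribution and the rate. For constant lengths this many servers suffice. In particular $l\leq\sqrt{k/3}$, and the constant cannot be improved. We also describe all sets of stages that one length distribution can produce, and all orders of growth of the last stage.

These restrictions come from the Poisson input. For flows that are only assumed independent over time slots, the exact threshold is $2l+1$ servers, and it is attained by a Bernoulli flow with unit lengths. So neither the estimate $l=o(k)$ nor the monotone passage from local to collective overload extends to such flows.

The reduction of the probabilistic problem to the formula for the exponent is only outlined in \cite{VP}, and only for Poisson flows. We therefore prove the form of it that we need. The next section contains the statements, this reduction and the lower bounds on $k$. Section 3 contains the classification and the examples.

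\section{Cyclic networks. Main results}

There are $k\geq3$ servers $s_1,\dots,s_k$ of speed 1, with FIFO discipline and infinite buffers, and $k$ flows $f_1,\dots,f_k$. Indices are taken modulo $k$. A message of $f_i$ joins that one of $s_{i-1},s_i$ which has the smaller workload, and joins $s_{i-1}$ in case of a tie. Simultaneous messages are routed one by one in uniformly random order.

We call the flows {\it slotted with rate $\lambda$} if they have the following form. Time is cut into slots of length $1/\lambda$. In each slot each flow brings a finite random list of messages, given by their lengths and their relative positions in the slot. The lists are independent over slots and flows, and their common distribution does not depend on $\lambda$. Let $A$ be the total length of a list and $\Lambda(\theta)=\ln\E e^{\theta A}$. Throughout the paper we assume that $0<\Pr(A=0)<1$ and that, for some $0<\theta_+\leq\infty$,
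\begin{equation}\label{steep}
\Lambda(\theta)<\infty\ \mbox{ for }\theta<\theta_+,\qquad
\lim_{\theta\uparrow\theta_+}\Lambda(\theta)=\infty .
\end{equation}
Two cases are of interest. In both, the message lengths are independent copies of a variable $\xi>0$, and $\varphi(\theta)=\E e^{\theta\xi}$.
\begin{itemize}
\item {\it Poisson flows} of rate $\lambda$. Here $\Lambda=\varphi-1$, and (\ref{steep}) is the condition of \cite{VP}.
\item {\it Bernoulli flows}. A slot begins with one message with probability $p\in(0,1)$ and is empty otherwise. Here $\Lambda=\ln(1-p+p\varphi)$.
\end{itemize}

The workloads $w=(w_1,\dots,w_k)$ just before the beginnings of the slots form a Markov chain. The virtual waiting time of $f_i$ is $\omega_i=\min(w_{i-1},w_i)$.

\subsection{Intermediate stages}

For $0<\vartheta<2\theta_+$ and $l\geq1$ put
\[
F_l(\vartheta)=l\,\Lambda\Big(\frac{\vartheta}{l+1}\Big),\qquad
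F_k^*(\vartheta)=k\,\Lambda\Big(\frac{\vartheta}{k}\Big).
\]
The first function corresponds to $l$ flows feeding $l+1$ servers, the second to the whole circle. As $\Lambda$ is strictly convex and $\Lambda(0)=0$,
\begin{equation}\label{mono}
F_l<F^*_{l+1},\qquad F^*_{k+1}<F^*_k .
\end{equation}
Let
\begin{equation}\label{F}
F=\max\{F_k^*,F_1,F_2,\dots\}.
\end{equation}
By (\ref{mono}) the terms $F_l$ with $l\geq k-1$ are never maximal. The function $\vartheta/F(\vartheta)$ is continuous and strictly decreasing. It maps $(0,2\theta_+)$ onto an interval $(\check\lambda,\hat\lambda)$, where $\hat\lambda=1/\E A$. For Poisson flows $\check\lambda=0$. We consider only rates in this interval, and define $J=J(\lambda)$ by
\[
J=\lambda F(J),\qquad 0<J<2\theta_+ .
\]
For Poisson flows $J$ is the exponent found in \cite{VP}.

We say that the network is in {\it stage $l$} if $F_l(J)$ is the only maximal term in (\ref{F}). Then $l\leq k-2$. It is in the {\it collective stage} if $F_k^*(J)$ is the only maximal term. Thus a stage occurs at some rate if and only if its term is strictly the largest at some $\vartheta\in(0,2\theta_+)$. The meaning of these notions is as follows.

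\begin{prop}\label{p}
Let the flows be slotted and $\check\lambda<\lambda<\hat\lambda$. The workload chain has a unique stationary distribution, and under it
\[
\lim_{x\to\infty}\frac{-1}{x}\ln\Pr(\omega_1\geq x)=J .
\]
Suppose that the network is in stage $l$ (in the collective stage), and let $\varepsilon>0$ be sufficiently small. Given $\omega_1\geq x$, with probability tending to 1 as $x\to\infty$, the flows with $\omega_i\geq(1-\varepsilon)x$ are exactly $l$ consecutive flows (are all $k$ flows).
\end{prop}

Our main result is the following threshold.

\begin{theorem}\label{t1}
Let the flows be Poisson, $k\geq3$ and $l\geq1$.
\begin{enumerate}
\item[1)] If $k<3l^2+l-1$, then stage $l$ occurs for no length distribution and no rate.
\item[2)] If $k\geq3l^2+l-1$ and the message length is constant, then stage $l$ occurs on a nonempty open interval of rates.
\end{enumerate}
\end{theorem}

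Now fix the length distribution. Let $\LL_k$ be the set of all $l$ such that stage $l$ occurs at some rate on the circle of size $k$, and let $\LL=\bigcup_k\LL_k$.

\begin{theorem}\label{t2}
Let the flows be Poisson.
\begin{enumerate}
\item[1)] The set $\LL$ contains 1 and is finite or cofinite in $\{1,2,\dots\}$. Each $\LL_k$ is an initial segment of $\LL$. If $\LL$ is infinite, then for some integer $r\geq2$ and some $\kappa>0$
\begin{equation}\label{growth}
\max\LL_k\sim\big(\kappa(r-1)k\big)^{1/r},\qquad k\to\infty .
\end{equation}
\item[2)] Every finite or cofinite set of positive integers containing 1 equals $\LL$ for some length distribution. In the cofinite case the integer $r\geq2$ can also be prescribed.
\end{enumerate}
\end{theorem}

For instance, there is a distribution for which the stages of every large circle are 1, 7, 100 and the collective one. There is no distribution for which $\LL$ is the set of odd numbers.

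\begin{theorem}\label{t3}
Let the flows be slotted, $k\geq3$ and $l\geq1$.
\begin{enumerate}
\item[1)] If $k<2l+1$, then stage $l$ never occurs.
\item[2)] If $k\geq2l+1$, then stage $l$ occurs at some rate for Bernoulli flows with $p=1/100$ and unit lengths.
\item[3)] Take any sequence of $n$ stages, each either collective or with $2l+1\leq k$, repetitions being allowed. There are Bernoulli flows with finitely many message lengths and rates $\lambda_1<\dots<\lambda_n$ such that at rate $\lambda_j$ the network is in the $j$th stage of the sequence.
\end{enumerate}
\end{theorem}

\subsection{The workload process and large deviations}

Here we prove Proposition \ref{p}. The use of Lyapunov functions to identify overflow exponents is well known; see for example \cite{VL}.

An {\it arc} is a set of consecutive servers, possibly the whole circle. In stage $l$ we put $m=l+1$, and in the collective stage $m=k$. On the simplex $C=\{c\in\mathbb R^k_+:\sum c_i\leq J\}$ define
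\[
H(c)=\sum_{i=1}^k\Lambda\big(\min(c_{i-1},c_i)\big)-\frac1\lambda\sum_{i=1}^kc_i .
\]
Each minimum is at most $J/2<\theta_+$, so $H$ is finite and continuous.

\begin{lemma}\label{lH}
If $0<\sum c_i<J$, then $H(c)<0$. If the network is in some stage, the same is true for $\sum c_i=J$, unless $c=(J/m)\mathbb I_S$ for an arc $S$ of $m$ servers.
\end{lemma}

\proofr Let $\vartheta=\sum c_i$, and let $S_j$ be the distinct nonempty sets $\{i:c_i>t\}$, $t\geq0$. Then $c=\sum_jp_j\vartheta\,\mathbb I_{S_j}/|S_j|$ with $p_j>0$ and $\sum p_j=1$. The sets are nested, so $\min(c_{i-1},c_i)$ is the same convex combination of the corresponding minima. Let $e(S)$ be the number of flows with both servers in $S$. By convexity,
\[
H(c)\leq\sum_jp_j\Big[e(S_j)\Lambda\Big(\frac{\vartheta}{|S_j|}\Big)-\frac\vartheta\lambda\Big],
\]
where the product is 0 if $e(S_j)=0$. For a proper subset $S$ we have $e(S)\leq|S|-1$, with equality only for arcs. So each bracket is at most $F(\vartheta)-\vartheta/\lambda$, which is negative for $\vartheta<J$. For $\vartheta=J$, in a stage, the bracket vanishes only for arcs of $m$ servers, and at most one $S_j$ has this size.\fin

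Let $w_{(1)}\geq w_{(2)}\geq\dots$ be the ordered coordinates of $w$. For $w\in\mathbb R^k$ let $M_q(w)$ be the mean of the $q$ largest of the numbers $w_i^+$. This function is convex and symmetric. We use three pairs $(q,\Phi)$:
\begin{enumerate}
\item[(a)] $q=2$ and $\Phi=0$;
\item[(b)] in any stage, $q=2$ and $\Phi(w)=w_{(2)}-\max_S\min_{i\in S}w_i$, where $S$ runs over the arcs of $m$ servers;
\item[(c)] in a stage with $m<k$, $q=m+1$ and $\Phi(w)=w_{(m+1)}$.
\end{enumerate}

\begin{lemma}\label{lV}
The stationary distribution exists and is unique. In each of the cases (a)--(c) there is $\eta>0$ such that under this distribution
\[
\E\exp\big(\rho JM_q(w)+\eta\Phi(w)\big)<\infty\quad\mbox{for all }\rho\in[1/2,1).
\]
\end{lemma}

\proofr Let $Z$ have independent coordinates with a common smooth density supported in $[1,2]$. For $R\geq1/\lambda$ put
\[
U(w)=\rho J\,\E M_q(w-RZ),\qquad c(w)=\nabla U(w).
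\]
The function $U$ is smooth, convex and symmetric. It differs from $\rho JM_q$ by at most $2JR$, and its second derivatives are $O(1/R)$. The coordinate $c_i(w)$ equals $\rho J/q$ times the probability that $w_i-RZ_i$ is positive and among the $q$ largest coordinates of $w-RZ$. Hence:
\begin{enumerate}
\item[(i)] $0\leq c_i\leq J/q$ and $\sum c_i\leq\rho J$; if $w_{(1)}>2R$, then $\sum c_i\geq J/(2k)$;
\item[(ii)] $c_i=0$ if $w_i\leq R$ or if $w_i<w_{(q)}-R$.
\end{enumerate}
By symmetry and convexity we also have
\begin{enumerate}
\item[(iii)] $c_i\leq c_j$ whenever $w_i\leq w_j$.
\end{enumerate}

Consider one slot, with initial state $w$ and final state $w'$. Let $A_i$ be the work brought by $f_i$, and put
\[
\Delta=\sum_iA_i+\frac k\lambda,\qquad
X(c)=\sum_i\min(c_{i-1},c_i)A_i-\frac1\lambda\sum_ic_i .
\]
Then $\E e^{X(c)}=e^{H(c)}$. During the slot the state stays within $\ell^1$-distance $\Delta$ of $w$, so the gradient stays within $O(\Delta/R)$ of $c=c(w)$. By (iii), a message of $f_i$ joins a server $s_j$ with $c_j\leq\min(c_{i-1},c_i)+O(\Delta/R)$. By (ii), a server with $c_i>0$ works throughout the slot. Taylor's formula gives
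\[
U(w')-U(w)\leq X(c)+O(\Delta^2/R).
\]

Put $V=U+\eta(\Phi-2R)^+$. The increment of $\Phi$ is at most $2\Delta$. If $\Phi(w)\leq R$, then the increment of $(\Phi-2R)^+$ is at most $(2\Delta-R)^+\leq\Delta^2/R$. So
\begin{align}
V(w')-V(w)&\leq X(c)+2\eta\Delta\,\mathbb I_{(\Phi(w)>R)}+O(\Delta^2/R),\label{fine}\\
V(w')-V(w)&\leq(J/2+2\eta)\Delta.\label{crude}
\end{align}

In cases (b) and (c), let $C'$ be the set of $c\in C$ such that $\sum c_i\geq J/(2k)$ and every arc of $m$ servers contains a server with $c_i\leq J/(m+1)$. This set is compact and does not depend on $\rho$ or $R$. By Lemma \ref{lH}, $H<0$ on $C'$. By (i) and (ii), $c(w)\in C'$ whenever $w_{(1)}>2R$ and $\Phi(w)>R$. Choose $\eta>0$ so small that $J/2+2\eta<\theta_+$ and, in cases (b) and (c),
\[
\sup_{c\in C'}\E e^{X(c)+2\eta\Delta}<1 .
\]
Now fix $\rho$. By Lemma \ref{lH}, $\sup\E e^{X(c)}<1$ over all $c\in C$ with $J/(2k)\leq\sum c_i\leq\rho J$. Use (\ref{fine}) on the event $\Delta\leq R^{1/3}$ and (\ref{crude}) on its complement. The contribution of the complement tends to 0 as $R\to\infty$. So for large $R$ there is $\beta<1$ with
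\[
\E e^{V(w')}\leq\beta e^{V(w)}\quad\mbox{ for }w_{(1)}>2R .
\]
On the cube $w_{(1)}\leq2R$ the left side is bounded. A run of empty slots leads from any state to 0, and from this cube a run of fixed length suffices. By the Foster--Lyapunov criterion \cite[Theorems 14.3.7 and 15.0.1]{MT}, these facts imply that there is a unique stationary distribution and that $e^V$ is integrable under it.\fin

\noindent{\bf Proof of Proposition \ref{p}.} As $\omega_1\leq M_2(w)$, case (a) gives $\Pr(\omega_1\geq x)\leq e^{-Jx+o(x)}$.

For the opposite bound take an arc $S$ corresponding to a maximal term of $F(J)$, and put $\theta=J/|S|$. Then $e(S)\Lambda(\theta)=|S|\theta/\lambda$. By strict convexity, $d=e(S)\Lambda'(\theta)-|S|/\lambda>0$. Run the stationary chain for $n=\lceil(1+2\varepsilon)|S|x/d\rceil$ slots. Let $G$ be the work brought during this time by the $e(S)$ flows inside $S$, minus $n|S|/\lambda$. We have $\E e^{\theta G}=1$.

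Under the measure with density $e^{\theta G}$ the initial state keeps its distribution, the slots remain independent and identically distributed with finite mean work, and $G$ has mean $nd$. So under this measure the following event has probability tending to 1: all initial workloads are less than $x$, no message is longer than $\varepsilon x$, and
\[
(1+\varepsilon)|S|x\leq G\leq(1+3\varepsilon)|S|x .
\]
Its original probability is therefore at least $\frac12e^{-(1+3\varepsilon)Jx}$ for large $x$.

On this event some server of $S$ ends with workload at least $(1+\varepsilon)x$. It must have received a message. When its last message arrived, the other server of the same flow was at least as loaded. That other server thus ends with workload at least $x$, and so $\max_i\omega_i\geq x$. By rotation invariance $\Pr(\omega_1\geq x)\geq\frac1{2k}e^{-(1+3\varepsilon)Jx}$. Since $\varepsilon$ is arbitrary, the exponent equals $J$.

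In a stage, cases (b) and (c) give respectively
\begin{align*}
\Pr\big(\omega_1\geq x,\ \Phi(w)\geq\varepsilon x\big)&\leq e^{-(J+\eta\varepsilon)x+o(x)},\\
\Pr\big(w_{(m+1)}\geq(1-\varepsilon)x\big)&\leq e^{-(J+\eta)(1-\varepsilon)x+o(x)}\qquad(m<k).
\end{align*}
For small $\varepsilon$ both are $o(\Pr(\omega_1\geq x))$. If $\omega_1\geq x$ and neither event occurs, then the servers with $w_i\geq(1-\varepsilon)x$ form an arc of exactly $m$ servers.\fin

\subsection{Lower bounds on the size of the circle}

\noindent{\bf Proof of item 1) of Theorem \ref{t3}.} Let $k\leq2l$, so that $l\geq2$. We have
\[
\frac1{l+1}=\frac{l-1}{l+1}\cdot\frac1l+\frac2{l+1}\cdot\frac1{2l}.
\]
Convexity of $\Lambda$ and (\ref{mono}) give
\[
F_l\leq\frac{lF_{l-1}+F^*_{2l}}{l+1}\leq\max(F_{l-1},F_k^*).\quad\blacktriangle
\]

In the rest of this section the flows are Poisson. The next lemma is essentially Lemma 2 of \cite{VP}.

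\begin{lemma}\label{lcross}
Let $D$ be one of the differences $F_j-F_l$ with $j<l$, or $F_l-F_k^*$ with $k\geq l+2$. If $D\geq0$ at a point of $(0,2\theta_+)$, then $D>0$ at all larger points.
\end{lemma}

\proofr The coefficient of $\vartheta^n\E\xi^n/n!$ in $F_j-F_l$ is $j(j+1)^{-n}-l(l+1)^{-n}$. The ratio of its two terms is less than 1 at $n=1$ and increases to infinity with $n$. So $\vartheta^{-n_0}D(\vartheta)$ is strictly increasing for a suitable $n_0$. The second difference is treated in the same way.\fin

Multiplying $\xi$ by a constant only rescales $\vartheta$ and $\lambda$. So we may assume that $\E\xi^2=2\E\xi$. Define $u$ and $h_j$ by
\[
\frac{\theta\,\E\xi}{\varphi(\theta)-1}=1-\theta+u(\theta),\qquad
h_j(\vartheta)=j\,u\Big(\frac\vartheta j\Big).
\]
The function $u$ is analytic near 0, and $u(\theta)=O(\theta^2)$. For exponential lengths $u=0$. Instead of $F_l$ and $F_k^*$ we may compare
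\begin{equation}\label{gamma}
\gamma_l=1-\frac{\vartheta\,\E\xi}{F_l}=\frac{\vartheta-1-h_{l+1}}{l},\qquad
\gamma_k^*=1-\frac{\vartheta\,\E\xi}{F_k^*}=\frac{\vartheta-h_k}{k},
\end{equation}
which are ordered in the same way. These functions strictly increase in $\vartheta$, and $\gamma_k^*\downarrow0$ as $k\to\infty$.

In this normalization a constant length equals 2. The functions $F_l,F_k^*$ for this length are
\[
P_l(y)=l\big(e^{2y/(l+1)}-1\big),\qquad P_k^*(y)=k\big(e^{2y/k}-1\big).
\]
For $l\geq2$ the difference $P_{l-1}-P_l$ is negative for small $y>0$ and positive for large $y$. By Lemma \ref{lcross} it has one positive root $y_l$.

\begin{lemma}\label{lconst}
Let $l\geq2$ and $k_l=3l^2+l-1$. Then $y_l<3/2$ and
\[
P^*_{k_l}(y_l)<P_l(y_l)<P^*_{k_l-1}(y_l).
\]
\end{lemma}

\proofr For $l=2$ the number $v=e^{y_2/3}$ solves $v^2=v+1$. For $l=3$ the number $v=e^{y_3/6}$ solves $2v^3=v^2+v+1$, so $v=1.2337519\dots$. To four decimals:
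\[
\begin{array}{c|c|c|c|c|c}
l&k_l&y_l&P^*_{k_l}(y_l)&P_l(y_l)&P^*_{k_l-1}(y_l)\\ \hline
2&13&1.4436&3.2330&3.2361&3.2642\\
3&29&1.2604&2.6335&2.6338&2.6377
\end{array}
\]

Let $l\geq4$ and $m=l+1$. Here $u(\theta)=\theta\coth\theta-1$, and the partial fraction expansion gives
\begin{equation}\label{pf}
h_j(y)=\sum_{n\geq1}\frac{2y^2j}{y^2+\pi^2n^2j^2}=\frac{y^2}{3j}-d_j,
\end{equation}
where
\[
d_j=\sum_{n\geq1}\frac{2y^4}{\pi^2n^2j(y^2+\pi^2n^2j^2)}
=\frac{y^4}{45j^3}-\sum_{n\geq1}\frac{2y^6}{\pi^4n^4j^3(y^2+\pi^2n^2j^2)} .
\]
The last two sums are positive and decrease in $j$. Hence
\[
h_l-h_m=\frac{y^2(1-\delta)}{3lm},\qquad h_m=\frac{y^2(1-\delta')}{3m},
\]
with
\begin{equation}\label{delta}
0<\delta<\frac{y^2}{15}\Big(\frac1{l^2}+\frac1{lm}+\frac1{m^2}\Big)=\frac{y^2(3lm+1)}{15l^2m^2},\qquad
0<\delta'<\frac{y^2}{15m^2}.
\end{equation}

First we locate $y_l$. Write $z=y-1$. By (\ref{gamma}), $\gamma_{l-1}-\gamma_l$ has the sign of
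\[
3mz-y^2(2-\delta-\delta').
\]
At $z=2/(3l-1)$ we have $y<1.2$, and this expression equals
\[
(\delta+\delta')y^2-2z^2<\frac{4\cdot1.2^4}{15l^2}-\frac8{9l^2}<0 .
\]
At $z=4/(6l-3)$ it is positive, because there $y^2/z=3m/2-1/4+z<3m/2$. From now on $y=y_l$. We have shown that
\begin{equation}\label{z}
\frac2{3l-1}<z<\frac4{6l-3}<\frac15 .
\end{equation}

The common value $\gamma$ of $\gamma_{l-1}$ and $\gamma_l$ satisfies $\gamma=h_l-h_m>0$ and $z=l\gamma+h_m$. Therefore
\begin{equation}\label{Y}
\frac y\gamma=\frac{y^2-yz}{\gamma}
=\frac{3lm}{1-\delta}-yl\Big(1+\frac{1-\delta'}{1-\delta}\Big)
=3l^2+l-2lz+\sigma,
\end{equation}
where
\[
\sigma=\frac{(3m-y)l\delta+yl\delta'}{1-\delta}>0 .
\]
We claim that $\sigma<\frac35y^2$. Indeed, by (\ref{delta}),
\[
(3m-y)l\delta+yl\delta'+\tfrac35y^2\delta<
\tfrac35y^2-\frac{y^2}{15lm}\Big[(2l+1)y-3-\tfrac35y^2\Big(3+\frac1{lm}\Big)\Big],
\]
and the bracket exceeds $9-3-0.6\cdot1.44\cdot3.05>0$.

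Next let $k\geq50$ and $t=y/k$. Then $y/\gamma_k^*=k/(1-h_k/y)$ and $t/3-t^3/45<h_k/y<t/3$. Using $1/(1-a)>1+a+a^2$ for the lower bound, we get
\begin{equation}\label{Yk}
k+\frac y3<\frac y{\gamma_k^*}<k+\frac y{3-t}<k+0.41 .
\end{equation}

By (\ref{z}), $2lz<32/21$. So (\ref{Y}) gives $y/\gamma>(k_l-1)+0.47$, and (\ref{Yk}) gives $\gamma<\gamma^*_{k_l-1}$. On the other hand, by (\ref{z}),
\[
15\Big(2lz+\frac y3-\frac35y^2-1\Big)=10(3l-1)z-3z-9z^2-19>20-0.6-0.36-19>0 .
\]
So $y/\gamma<k_l+y/3$, and $\gamma>\gamma^*_{k_l}$.\fin

It remains to pass from constant lengths to arbitrary ones. We do this with a majorant having a double zero, as in the Chebyshev--Markov method for moment problems \cite{KS}. We use Descartes' rule for exponential sums \cite[Part V, Chapter 1]{PS}: the number of real zeros of a nonzero sum $\sum a_ie^{b_iy}$ with $b_1<b_2<\dots$, counted with multiplicity, is at most the number of sign changes in $(a_i)$.

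\medskip
\noindent{\bf Proof of item 1) of Theorem \ref{t1}.} We may assume that $l\geq2$ and $l+2\leq k\leq k_l-1$. There is a nontrivial combination
\[
Q=\alpha P_{l-1}-\alpha_0P_l+\alpha^*P_k^*
\]
with $Q(y_l)=Q'(y_l)=0$. Also $Q(0)=0$. The function $Q$ is an exponential sum with exponents $0<2/k<2/(l+1)<2/l$, and it has three zeros counted with multiplicity. So its four coefficients alternate in sign, it has no other zeros, and the zero $y_l$ is exactly double. We may take $\alpha_0=1$ and $\alpha,\alpha^*>0$. Then $Q>0$ near $+\infty$, hence $Q\geq0$ on $(0,\infty)$.

By Lemma \ref{lconst} and (\ref{mono}), $P_k^*(y_l)>P_l(y_l)=P_{l-1}(y_l)$. So $Q(y_l)=0$ forces $\alpha+\alpha^*<1$. For any length distribution, the inequality $\E Q(\vartheta\xi/2)\geq0$ now gives
\[
F_l(\vartheta)\leq\alpha F_{l-1}(\vartheta)+\alpha^*F_k^*(\vartheta)<F(\vartheta).
\]
Thus $F_l$ is never maximal, not even in a tie.\fin

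\section{Distributions with prescribed stages. Examples}

We first fix the length distribution of Poisson flows and look at the upper envelope of the curves $\gamma_l$. Let
\[
I_l=\{\vartheta\in(0,2\theta_+):\ \gamma_l>0\mbox{ and }\gamma_l>\gamma_j\mbox{ for all }j\neq l\}.
\]
Then $l\in\LL_k$ if and only if $\gamma_l>\gamma_k^*$ somewhere on $I_l$. Since $\gamma_k^*\downarrow0$, we have $l\in\LL$ if and only if $I_l\neq\emptyset$. By (\ref{gamma}), for every number $\gamma$,
\begin{equation}\label{line}
h_{j+1}+j\gamma-(\vartheta-1)=j(\gamma-\gamma_j).
\end{equation}
Note also that $\partial^2h_j/\partial j^2=\vartheta^2j^{-3}u''(\vartheta/j)$.

\begin{lemma}\label{lenv}
\begin{enumerate}
\item[1)] $1\in\LL_k$ for every $k$. The set where some $\gamma_l$ is positive is an interval $(\vartheta_0,2\theta_+)$ with $\vartheta_0\leq1$. The nonempty $I_l$ are open intervals whose closures cover it. They follow one another from right to left as $l$ grows.
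\item[2)] Let $l<l'$ be consecutive elements of $\LL$, and let $\vartheta$ be the common end of $I_l$ and $I_{l'}$. If $j\mapsto h_j(\vartheta)$ is strictly convex for $j\geq l+1$, then $l'=l+1$.
\item[3)] If $2\theta_+>1$ and $h_j(1)>0$ for all integers $j\geq2$, then $\LL$ is infinite.
\end{enumerate}
\end{lemma}

\proofr 1). As $\vartheta\uparrow2\theta_+$ we have $F_1/F_3^*\to\infty$. This follows from (\ref{steep}) if $\theta_+<\infty$, and by comparing Taylor coefficients otherwise. By (\ref{mono}) all other terms of (\ref{F}) are at most $F_3^*$, so $1\in\LL_k$.

The set in question is an interval because each $\gamma_l$ increases. It is nonempty, and it contains every $\vartheta\in(1,2\theta_+)$ because $h_j=O(1/j)$. So $\vartheta_0\leq1$. On its compact subsets $\gamma_l\to0$ uniformly, so only finitely many curves reach the envelope there. The rest follows from Lemma \ref{lcross}.

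2). Take $\gamma=\gamma_l(\vartheta)=\gamma_{l'}(\vartheta)$. The left side of (\ref{line}) is nonnegative at the positive integers, strictly convex for $j\geq l$, and zero at $l$ and $l'$. So no integer lies between them.

3). All $\gamma_l(1)$ are negative, so $\vartheta_0=1$. If $\LL$ had a largest element $l$, then 1 would be the left end of $I_l$, and $\gamma_l(1)\geq0$.\fin

\noindent{\bf Proof of item 1) of Theorem \ref{t2}.} Let $l\in\LL$, $l'\in\LL_k$ and $l<l'$. The interval $I_l$ lies to the right of $I_{l'}$. By Lemma \ref{lcross}, $F_l>F_{l'}>F_k^*$ on $I_l$. So $\LL_k$ is an initial segment of $\LL$.

Let $\LL$ be infinite. The nonempty $I_l$ shrink to $\vartheta_0$, and on $I_l$ we have $\vartheta>1+h_{l+1}=1+O(1/l)$. So $\vartheta_0=1$. Comparing (\ref{line}) for $j=l-1,l,l+1$ with $\gamma=\gamma_l$, we get on $I_l$, $l\geq2$,
\begin{equation}\label{between}
h_{l+1}-h_{l+2}<\gamma_l<h_l-h_{l+1}.
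\end{equation}
In particular $u\not\equiv0$. Write $u(\theta)=\kappa\theta^r+O(\theta^{r+1})$ with $\kappa\neq0$ and $r\geq2$. Both bounds in (\ref{between}) are asymptotic to $\kappa(r-1)l^{-r}$, uniformly on $I_l$. As $\gamma_l>0$, we get $\kappa>0$. Then $u''(\theta)>0$ for small $\theta>0$, and $\LL$ is cofinite by item 2) of Lemma \ref{lenv}.

Finally, $k\gamma_k^*\to1$ uniformly on $I_l$ as $k,l\to\infty$. Let $l\sim a(\kappa(r-1)k)^{1/r}$ with $a>0$. For large $k$, this $l$ belongs to $\LL_k$ if $a<1$ and does not if $a>1$. This gives (\ref{growth}).\fin

The four examples below prove the remaining statements.

\bigskip
\noindent{\bf 1}. Constant message length (item 2) of Theorem \ref{t1}).
\medskip

The case $l=1$ is contained in Lemma \ref{lenv}. Let $l\geq2$, $k\geq k_l$, $\vartheta=y_l$ and $\gamma=\gamma_l(y_l)$. Since $3y_l^2<\pi^2$, every term of the series in (\ref{pf}) is strictly convex in $j\geq1$. The left side of (\ref{line}) vanishes at $j=l-1$ and $j=l$, so it is positive at all other positive integers. Thus $P_j(y_l)<P_l(y_l)$ for $j\neq l-1,l$. By Lemma \ref{lconst} and (\ref{mono}), also $P_k^*(y_l)<P_l(y_l)$.

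Only finitely many terms of (\ref{F}) matter, so these inequalities persist on an interval just to the left of $y_l$. There $P_{l-1}<P_l$ as well, and the network is in stage $l$.\fin

\bigskip
\noindent{\bf 2}. Perturbations of the exponential distribution (item 2) of Theorem \ref{t2}).
\medskip

We first show that $u$ can have almost any shape. Fix $r\geq2$, a smooth function $v^0$ on $[0,2/3]$, and $\eta>0$. We claim that there is a length distribution satisfying (\ref{steep}) with $\theta_+=1$, $\E\xi=1$, $\E\xi^2=2$ and
\begin{equation}\label{shape}
u(\theta)=t\,\theta^rv(\theta),\qquad 0<t<\eta,\qquad\|v-v^0\|_{C^2[0,2/3]}<\eta .
\end{equation}

Put $\zeta=\theta/(1-\theta)$. By the Weierstrass theorem there is a polynomial $B$ such that $(1+\zeta)^rB(\zeta)$ is within $\eta/2$ of $v^0$ in $C^2[0,2/3]$. By subtracting a small multiple of a higher power of $\zeta$ we can make its leading coefficient negative. Since
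\[
\int_0^\infty e^{(\theta-1)x}\frac{x^n}{n!}\,dx=(1+\zeta)^{n+1},
\]
there is a polynomial $\Pi$ with positive leading coefficient such that
\[
\int_0^\infty e^{(\theta-1)x}\Pi(x)\,dx=-(1+\zeta)\zeta^{r+1}B(\zeta).
\]
It is bounded below on $[0,\infty)$. For small $t>0$ the function $e^{-x}(1+t\Pi(x))$ is therefore a probability density. It has the required two moments and satisfies (\ref{steep}) with $\theta_+=1$. For this density
\[
\varphi-1=\zeta\big(1-t(1+\zeta)\zeta^rB(\zeta)\big),\qquad
u=\frac{t\,\theta^r(1+\zeta)^rB(\zeta)}{1-t(1+\zeta)\zeta^rB(\zeta)} .
\]
Taking $t$ small gives (\ref{shape}).

Now let $L\ni1$ be the given set. Choose $N\geq2$ such that $L$ contains either all $l\geq N-1$ or none of them. Define a strictly convex decreasing function $b$ and numbers $\beta_2,\beta_3,\dots$ as follows.
\begin{itemize}
\item If $L$ is cofinite, $b(x)=x^{1-r}$, and $\beta_{l+1}=2$ for $l\notin L$.
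\item If $L$ is finite, $r=2$, $b(x)=1/x-2$, and $\beta_{l+1}=0$ for $l\notin L$.
\end{itemize}
In both cases $\beta_{l+1}=b(l+1)$ for $l\in L$. Then $|\beta_j|\leq2$, $\beta_j\geq b(j)$, and $\beta_{l+1}\geq\beta_2+1$ for $l\notin L$.

Take a smooth $v^0$ with $j^{1-r}v^0(1/j)=\beta_j$ for all $j\geq2$, equal on $[0,1/N]$ to 1 in the first case and to 0 in the second. Take the distribution given by (\ref{shape}). As $\eta\to0$,
\begin{equation}\label{window}
\frac{\gamma_l(1+t\tau)}t=\frac{\tau-\beta_{l+1}+o(1)}l
\end{equation}
uniformly in $l\geq1$ and $|\tau|\leq10$. We show that $\LL=L$ for small $\eta$.

At $\tau=-10$ all $\gamma_l$ are negative, and the point with $\tau=10$ lies in $I_1$. So all $I_l$ with $l\geq2$ lie in the window $|\tau|\leq10$. If $l\notin L$, then $\gamma_1>l\gamma_l$ in this window, so $I_l=\emptyset$. Hence $\LL\subseteq L$.

Let $l\in L$ and $l\leq N$. Put $\tau=b(l+1)-lb'(l+1)$, which lies in $[-2,1]$. By strict convexity of $b$, for $j\neq l$,
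\[
\frac{\tau-\beta_{j+1}}j<-b'(l+1)=\frac{\tau-\beta_{l+1}}l .
\]
The right side is positive and the left side tends to 0 as $j\to\infty$, so the gap is bounded away from 0. By (\ref{window}), $l\in\LL$ for small $\eta$. This settles the finite case.

In the cofinite case we have in particular $N\in\LL$. For small $\eta$,
\[
u''=t\,\theta^{r-2}\big(r(r-1)v+2r\theta v'+\theta^2v''\big)>0\quad\mbox{ on }(0,1/N].
\]
So $u>0$ there, and $h_j(1)>0$ for $j\geq N$. For $2\leq j<N$ the same holds because $\beta_j>0$. By item 3) of Lemma \ref{lenv}, $\LL$ is infinite. If $10t\leq1/N$, then $j\mapsto h_j(\vartheta)$ is strictly convex for $j\geq N+1$ throughout the window. By item 2) of the same lemma, $\LL$ has no gaps after $N$. Thus $\LL=L$. Since $v(0)>0$, relation (\ref{growth}) holds with the prescribed $r$.\fin

\bigskip
\noindent{\bf 3}. Bernoulli flows with unit lengths (item 2) of Theorem \ref{t3}).
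\medskip

Let $a=\ln100$. Then
\[
\theta-a<\Lambda(\theta)<\theta-a+\ln(1+e^{a-\theta}).
\]
Take $\vartheta=a(l+1)(l+\frac12)$ and put $K=al(l-\frac12)$. A direct calculation gives
\begin{equation}\label{lin}
\begin{aligned}
j\Big(\frac\vartheta{j+1}-a\Big)&=K-a\,\frac{(j-l)(j-l+\frac12)}{j+1},\\
(2l+1)\Big(\frac\vartheta{2l+1}-a\Big)&=K-\frac a2 .
\end{aligned}
\end{equation}
In particular $F_l>K$. For $\theta\geq\vartheta/(2l+1)$ we have $e^{a-\theta}\leq10^{1-l}$. Hence
\[
F^*_{2l+1}<K-\ln10+(2l+1)\ln(1+10^{1-l})\leq K-\ln10+3\ln2<K .
\]
By (\ref{mono}) this also bounds $F_k^*$ for $k\geq2l+1$, and $F_j$ for $j\geq2l$. If $j\leq2l-1$ and $j\neq l$, then $l\geq2$ and
\[
F_j<K-\frac a{4l}+(2l-1)10^{1-l}<K .
\]
So $F_l$ is the only maximal term.\fin

At the rates found here the overloaded arc grows as $\lambda$ {\it decreases}, until it covers about half of the circle. Moreover, $F_k^*>\vartheta-ka$ and $F_j<\vartheta j/(j+1)$. So this network is in the collective stage near the lower end $\check\lambda=1$ of its range of rates, whereas Poisson flows are in stage 1 at low rates.

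\bigskip
\noindent{\bf 4}. Bernoulli flows with widely separated lengths (item 3) of Theorem \ref{t3}).
\medskip

Replace $\Lambda(\theta)$ for a moment by $(\theta-a)^+$, and compare $F_1,\dots,F_{k-2},F_k^*$ at $\vartheta=1$. If $2l+1\leq k$ and $1/a=(l+1)(l+\frac12)$, then $a\leq1/(2l+1)$. So (\ref{lin}) and the non-strict form of (\ref{mono}) show that $F_l$ is strictly the largest. If $a=1/k^2$, then $F_k^*=1-1/k$ is strictly the largest.

Number the given stages in reverse order, and let $a_1,\dots,a_n$ be the corresponding values of $a$. For a large $T$, let a slot contain one message of length $T^i$ with probability $\exp(-a_iT^{2i})$, $i=1,\dots,n$. Let it be empty with the remaining probability $p_0$, which tends to 1. For fixed $\theta>0$, as $T\to\infty$,
\[
\frac{\Lambda(T^j\theta)}{T^{2j}}
=\frac1{T^{2j}}\ln\Big(p_0+\sum_{i=1}^n\exp\big(T^{i+j}\theta-a_iT^{2i}\big)\Big)
\to(\theta-a_j)^+ .
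\]
Indeed, the exponents with $i<j$ are $o(T^{2j})$, and those with $i>j$ tend to $-\infty$. Only finitely many strict inequalities have to be preserved. So for large $T$ the term of the $j$th stage is the only maximal one at $\vartheta=T^j$, for every $j$. The corresponding rates $T^j/F(T^j)$ decrease in $j$, which restores the given order.\fin

\begin{thebibliography}{99}

\bibitem{AH} {\it Alanyali M., Hajek B.} On large deviations in load sharing networks // Ann. Appl. Probab. 1998, V. 8, No. 1, P. 67--97.

\bibitem{FM} {\it Foley R.D., McDonald D.R.} Join the shortest queue: stability and exact asymptotics // Ann. Appl. Probab. 2001, V. 11, No. 3, P. 569--607.

\bibitem{PV} {\it Puhalskii A.A., Vladimirov A.A.} A large deviation principle for join the shortest queue // Math. Oper. Res. 2007, V. 32, No. 3, P. 700--710.

\bibitem{VP} {\it Vvedenskaya N.D., Pechersky E.A.} Circle of interacting servers: spontaneous collective behavior in the case of large fluctuations // Probl. Peredachi Inf. 2008, V. 44, No. 4, P. 92--108. We refer to the version arXiv:0803.2576.

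\bibitem{V} {\it Vvedenskaya N.D.} Configuration of overloaded servers with dynamic routing // Problems Inform. Transmission. 2011, V. 47, No. 3, P. 289--303.

\bibitem{LM} {\it Lilienthal S., Mandjes M.} Flow-level models for multipath routing // 2009, arXiv:0910.4834.

\bibitem{VL} {\it Venkataramanan V.J., Lin X.} On the queue-overflow probability of wireless systems: a new approach combining large deviations with Lyapunov functions // IEEE Trans. Inform. Theory. 2013, V. 59.

\bibitem{MT} {\it Meyn S.P., Tweedie R.L.} Markov Chains and Stochastic Stability. Springer-Verlag, 1993.

\bibitem{KS} {\it Karlin S., Studden W.J.} Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, 1966.

\bibitem{PS} {\it P\'olya G., Szeg\H o G.} Problems and Theorems in Analysis II. Springer-Verlag, 1976.

\end{thebibliography}
\end{document}
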